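# Sharp Approximation Exponents for Modulation Neural Networks on the Whole Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast shallow networks with time-frequency windowed units approximate functions in the modulation space $M^{p,q}_m(\mathbf R^d)$, where $m(x,\xi)=\langle x\rangle^{s_1}\langle\xi\rangle^{s_2}$. Abdeljawad and Cordero obtained the rate $N^{-1/2}$ in $W^{n,r}(\Omega)$ and asked for the optimal one. For arbitrary Schwartz windows, activations that are smooth off one point, and polynomially bounded output weights, we find the exact exponent, both on $\mathbf R^d$ and on bounded domains. For their ReLU–Gaussian architecture with unrestricted weights, we show that the worst-case error in $W^{n,r}(\mathbf R^d)$ is

$$
N^{-\min\left\{\frac{s_1}{d}+\frac1p-\frac1r,\ \frac{s_2-n}{d}+\frac1q-\frac12\right\}+o(1)}
$$

when this minimum is positive, $d\ge2$, $p\ge1$, $1\le q\le2\le r$, $s_1\ge0$ and $s_2\ge n+\frac d{q'}+\frac d{d-1}$.

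## 1 Introduction

Since the work of Barron [3], integrability of the Fourier transform has been a standard hypothesis under which shallow networks with $N$ neurons converge at the rate $N^{-1/2}$. On bounded domains, additional smoothness improves this rate. With $s$ spectral derivatives beyond those in the error norm, cosine networks reach the exponent $\frac12+\frac sd$ in $H^n$ [17]. Ridgelets reach $\frac12+\frac{2s-1}{2d}$; see [5, 11, 15] and the discussion in [17].

On the whole space, spatial decay matters as well, and modulation spaces measure it together with smoothness. Parhi and Unser [14] found the optimal $L^2(\mathbf R^d)$ rate for Wilson bases on weighted $M^1$. Abdeljawad and Cordero [1] replaced such oscillating atoms by the neural units

$$
x\mapsto\sigma(\eta\cdot x+b)\,\varphi(\eta\cdot x+b-t)\,\phi(x-y),\tag{1.1}
$$

with $\sigma\in W^{k,\infty}(\mathbf R)$, $k\ge n$, and Schwartz windows $\varphi,\phi$. Their main result [1, Theorem 19] gives the rate $N^{-1/2}$ in $W^{n,r}(\Omega)$ for $0<p<\infty$, $0<q\le2\le r$ and

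$$
\begin{aligned}
&s_1=0\ \text{ if }p\le1, && s_1>d/p'\ \text{ if }p>1,\\
&s_2=n+1\ \text{ if }q\le1, && s_2>n+1+d/q'\ \text{ if }q>1.
\end{aligned}\tag{1.2}
$$

Later extensions to chirped dictionaries [2, 9] keep the exponent $\frac12$. The global statement [1, Theorem 25] confines $y$ to a bounded set. Hu, Liu, Liu and Shen [9] observed that this cannot work for compactly supported $\phi$, and proved the rate $N^{-1/2}$ on the real line with free translations. We also let $y$ vary freely.

These results leave three questions.

1. What is the optimal exponent for the units (1.1)? This is asked in [1, Section 1.1].
2. How do spatial decay and smoothness interact when the error is measured on $\mathbf R^d$?
3. Does the answer depend on the size of the weights?

### 1.1 Main Contributions

Put $s=s_2-n$, $\gamma_0=\frac{s_1}d+\frac1q-\frac1r$, and

$$
\gamma_1=\frac{s_1}d+\frac1p-\frac1r,\qquad
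\gamma_2=s,\qquad
\gamma_3=\frac{s+(d-1)\left(\frac1q-\frac12\right)}d,\qquad
\gamma_4=\frac{\gamma_0+d\gamma_3}{d+1}.\tag{1.3}
$$

**1. The Exact Exponent for Arbitrary Windows.** Let the activation be smooth off one point, and let the output weights grow at most polynomially in $N$. Theorem 5 shows that the optimal exponent is $\min\{\gamma_1,\gamma_2,\gamma_3,\gamma_4\}$ on $\mathbf R^d$ and $\min\{\gamma_2,\gamma_3\}$ on $\Omega$. The range of indices is larger than (1.2). Under (1.2), the global exponent exceeds $\frac12$ except when $p=1$ and $r=2$, where $\frac12$ is optimal. For $q=1$, $\gamma_3$ is the ridgelet exponent recalled above.

**2. Activations of Finite Smoothness.** Under the hypotheses of [1, Theorem 19] with $k>n$, Corollary 9 replaces $\frac12$ by any exponent below $\frac12+\frac1{2d}$.

**3. The ReLU–Gaussian Network with Unrestricted Weights.** For the architecture implemented in [1], large weights can improve the exponent further, even on $\mathbf R^d$ (Theorem 10). Let $d\ge2$ and $p,q\ge1$. Our upper and lower exponents coincide when $s\ge\frac d{q'}+\frac d{d-1}$, and differ by at most $\frac1{d(d+1)}$ in the rest of (1.2). The key step is Lemma 12: roughly $R+MK^2$ units reproduce $M$ Gabor atoms whose frequencies lie in a tube of length $R$ and radius $K$ through the origin.

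Our statements concern exponents. They allow factors $N^{o(1)}$, and the constants depend on $d$. We claim no improvement for a general $\sigma\in W^{n,\infty}$.

### 1.2 Organization of Paper

Section 2 fixes the setting. Section 3 reduces global approximation to a single window. Section 4 treats arbitrary windows, and Section 5 treats the ReLU–Gaussian dictionary.

## 2 Preliminaries

**Notations.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $B_T=\{|x|<T\}$, $x=(x_1,x')$ and $\widehat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. The $L^2$ pairing is $(\cdot,\cdot)$. We set $1/u'=(1-1/u)_+$ and $a_u=\frac1u-\frac12$. Throughout, $\Omega$ is a bounded domain and

$$
n\in\mathbf Z_+,\qquad 0<p\le\infty,\qquad 0<q\le2\le r\le\infty,\qquad s_1\ge0,\qquad s=s_2-n>0.
$$

In the proofs, $\varepsilon>0$ is small, $N$ is large, and $T=\lceil N^\varepsilon\rceil$. Constants in $\lesssim$ may depend on $\varepsilon$ and on all fixed data. We write $X\lessapprox Y$ if $X\lesssim T^{C_0}Y$ with $C_0$ independent of $\varepsilon$.

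A quantity is *polynomially bounded* if it is at most a fixed power of $N$. It is *negligible* if it is $O(N^{-D})$, where $D$ can be prescribed in advance as large as we like. For example, $e^{-cT}$ and $T^{-j}$ with $j$ large are negligible, even after multiplication by a given polynomially bounded quantity.

### 2.1 Modulation Spaces

The space $M^{p,q}_m$ consists of the tempered distributions whose short-time Fourier transform lies in $L^{p,q}_m$. The inner $L^p$ norm is taken in space and the outer $L^q$ norm in frequency. We use only the following standard facts.

**Proposition 1** ([8, Theorem 6.5.1, Chapter 12, Corollary 13.5.4]; [7] for exponents below one). *Let $\phi\in\mathscr S(\mathbf R^d)\setminus\{0\}$, let $Y,\Xi$ be positive multiples of $\mathbf Z^d$, and consider in $\mathscr S'$ the series*

$$
f(x)=\sum_{y\in Y}\sum_{\xi\in\Xi}c(y,\xi)\,e^{i\xi\cdot(x-y)}\phi(x-y).\tag{2.1}
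$$

*(i) We have $\|f\|_{M^{p,q}_m}\lesssim\|c\|_{\ell^{p,q}_m}$.*

*(ii) For suitable $Y,\Xi$ depending on $\phi$, every $f\in M^{p,q}_m$ has an expansion (2.1) with $\|c\|_{\ell^{p,q}_m}\lesssim\|f\|_{M^{p,q}_m}$.*

From now on $Y,\Xi$ are as in (ii).

### 2.2 The Dictionary and Maurey's Sampling Argument

Put $\psi=\sigma\,\varphi(\cdot-t)$. We always assume $\phi\ne0$ and $\psi\ne0$; the latter follows from Condition (A) of [1]. Absorbing the constant $\tau$ of [1] into $\eta$, the dictionary is

$$
\mathbb D=\{x\mapsto\psi(\eta\cdot x+b)\phi(x-y):\ \eta,y\in\mathbf R^d,\ b\in\mathbf R\}.
$$

It is invariant under translations. Let $\Sigma_N$ be the set of linear combinations of at most $N$ atoms. Let $\Sigma_{N,M}$ be the subset with coefficients of $\ell^1$ norm at most $M$. Coefficients are complex; for real data one takes real parts. For $U=\Omega$ or $U=\mathbf R^d$, define

$$
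E_N(U)=\sup_{\|f\|_{M^{p,q}_m}\le1}\ \inf_{g\in\Sigma_N}\|f-g\|_{W^{n,r}(U)}.
$$

Define $E_N^A(U)\ge E_N(U)$ in the same way, with $\Sigma_{N,N^A}$ in place of $\Sigma_N$. The inner parameters $\eta,b,y$ are never restricted.

The next lemma is a familiar combination of thresholding and Maurey's sampling; compare [6, 11].

**Lemma 2.** *Let $0<u\le1$ and let $M\ge1$ be polynomially bounded. Let $(g_l)$ be a finite family with $\|g_l\|_{W^{n,\infty}(B_T)}\le\tau_l$, and with $\|g_l\|_{W^{n+1,\infty}(B_T)}/\tau_l$ polynomially bounded. There are $\theta_l\ge0$, at most $2M$ of them nonzero, such that $\sum\theta_l\tau_l\le\sum\tau_l$ and*

$$
\Big\|\sum_l(1-\theta_l)g_l\Big\|_{W^{n,\infty}(B_T)}\lesssim TM^{-a_u}\|\tau\|_{\ell^u}.
$$

*Proof.* We may assume that $M$ is an integer. Keep the $M$ terms with largest $\tau_l$. The remaining $\tau_l$ are at most $M^{-1/u}\|\tau\|_{\ell^u}$, so their sum satisfies

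$$
\Theta\le M^{1-1/u}\|\tau\|_{\ell^u}.\tag{2.2}
$$

Replace the sum of the remaining terms by the mean of $M$ independent copies of $\Theta g_l/\tau_l$, where $l$ is drawn with probability $\tau_l/\Theta$. By Hoeffding's inequality, a given derivative of the error exceeds $T\Theta M^{-1/2}$ at a given point with probability $O(e^{-cT^2})$. A union bound over a net of polynomial size in $B_T$, together with the $W^{n+1,\infty}$ bound, gives the claim. ∎

## 3 Localization Results for Modulation Spaces

For a sequence $c$ on $\Xi$ and a function $g$ on $\mathbf R^d$, put

$$
P_c(x)=\sum_\xi c(\xi)e^{i\xi\cdot x},\qquad
\|c\|_{u,\nu}=\|\langle\xi\rangle^{n+\nu}c\|_{\ell^u},\qquad
\|g\|_*=\max_{|\alpha|\le n}\|\langle x\rangle^{d+1}\partial^\alpha g\|_{L^\infty}.
$$

Young's inequality gives

$$
\Big\|\sum_{y\in Y}g_y(\cdot-y)\Big\|_{W^{n,r}(\mathbf R^d)}\lesssim\big\|(\|g_y\|_*)_y\big\|_{\ell^r}.\tag{3.1}
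$$

If $\|P\|_{W^{n,\infty}(\mathbf R^d)}$ is polynomially bounded, the decay of $\phi$ gives

$$
\|\phi P\|_*\lesssim\|P\|_{W^{n,\infty}(B_T)}+\text{negligible}.\tag{3.2}
$$

**Definition 3.** Let $\nu>d/u'$ and $\gamma>0$. The triple $(u,\nu,\gamma)$ is *admissible* if, whenever $\|c\|_{u,\nu}\le1$ and $N\ge0$, some $g\in\Sigma_N$ satisfies $\|\phi P_c-g\|_*\lesssim(1+N)^{-\gamma}$. It is *stably admissible* if one can take $g\in\Sigma_{N,CN^{3/2}}$.

A *block* is a sequence supported in $\{0<|\xi|\le R,\ |\xi|\asymp R\}$, with $R\ge1$ polynomially bounded and $\|c\|_{\ell^u}\le R^{-n-\nu}$. By Hölder's inequality, a block has $\|c\|_{\ell^1}\lesssim1$.

To prove admissibility for all exponents below $\gamma$, it suffices to approximate $\phi P_c$, for every block $c$ and every small $\varepsilon$, with error $\lessapprox N^{-\gamma}$ and $\lessapprox N$ atoms. Indeed, frequencies beyond a large power of $N$ are negligible because $\nu>d/u'$. The zero frequency needs one atom, with $\eta=0$. What remains consists of $O(\log N)$ bounded multiples of blocks. Stability follows if all coefficients are $\lessapprox1$.

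**Proposition 4.** *Let $(u,\nu,\gamma)$ be admissible, with $u\le q$ and $\nu<s-d(\frac1u-\frac1q)$.*

*(i) $E_N(\Omega)\lesssim N^{-\gamma'}$ for every $\gamma'<\gamma$.*

*(ii) If $\gamma<\frac{s_1}d+\frac1{\max\{p,u\}}-\frac1r$, then $E_N(\mathbf R^d)\lesssim N^{-\gamma}$.*

*If the triple is stably admissible, the same bounds hold for $E_N^A$ with $A\ge2$.*

*Proof.* Let $\|f\|_{M^{p,q}_m}=1$. By Proposition 1, $f=\sum_y(\phi P_{c(y,\cdot)})(\cdot-y)$. Put $\tau_y=\|c(y,\cdot)\|_{u,\nu}$ and $\bar p=\max\{p,u\}$. Minkowski's inequality, the inclusion $\ell^p\subset\ell^{\bar p}$ and Hölder's inequality in $\xi$ give

$$
\|\langle y\rangle^{s_1}\tau_y\|_{\ell^{\bar p}}
\le\big\|\langle\xi\rangle^{n+\nu}\|\langle y\rangle^{s_1}c(y,\xi)\|_{\ell^p_y}\big\|_{\ell^u_\xi}\lesssim1.
$$

For (i), spend $N$ atoms on each $y$ with $|y|\le T$. The other terms have a negligible sum on $\Omega$.

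For (ii), let $1/w=\gamma+1/r$. The hypothesis on $\gamma$ gives $\Theta:=\|\tau\|_{\ell^w}\lesssim1$. Spend $N_y=\lfloor N(\tau_y/\Theta)^w\rfloor$ atoms at $y$, so that $\sum N_y\le N$. The error at $y$ in $\|\cdot\|_*$ is at most a constant times

$$
\tau_y(1+N_y)^{-\gamma}\le\Theta N^{-\gamma}(\tau_y/\Theta)^{w/r}.
$$

Now apply (3.1). In the stable case, the coefficient sum in both constructions is at most a constant times the power $3/2$ of the total budget. ∎

## 4 Convergence Rates for Arbitrary Windows

**Condition (B):** $\sigma\in W^{n,\infty}_{\rm loc}(\mathbf R)$ is smooth off a point $b_0$, and each $\sigma^{(j)}$, $j\ge0$, is bounded by a polynomial on $\mathbf R\setminus\{b_0\}$.

This covers the logistic function, tanh, softplus and GELU for all $n$. It also covers $\mathrm{ReLU}^k$ for $n\le k$.

**Theorem 5 (Local and Global Approximation).** *Assume Condition (B). If $q>1$, assume $s>\frac12+\frac d{q'}$. Then, for every $A\ge2$,*

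$$
E_N^A(\Omega)=N^{-\min\{\gamma_2,\gamma_3\}+o(1)}.
$$

*If also $\gamma_1>0$, then*

$$
E_N^A(\mathbf R^d)=N^{-\min\{\gamma_1,\gamma_2,\gamma_3,\gamma_4\}+o(1)}.
$$

**Remark 6.** Under (1.2) we have $\gamma_2\ge1$, $\gamma_3\ge\frac12+\frac1{2d}$ and $\gamma_4\ge\frac12+\frac1{2d+2}$. Moreover $\gamma_1\ge\frac12$, with equality only for $p=1$, $r=2$. The mixed exponent $\gamma_4$ can be the only minimizer. For example, $p=\frac12$, $q=1$, $r=2$, $s_1=0$, $s=1$ gives $\frac12+\frac1{2d}$ on $\Omega$ and $\frac12+\frac1{2d+2}$ on $\mathbf R^d$.

### 4.1 Upper Bounds

We first discretize directions and biases, in the spirit of [5, 15]. Let $k>n$, and let $\Psi\ne0$ have bounded, rapidly decreasing derivatives of orders $0,\dots,k$. Fix a compact interval $I\not\ni0$ of positive length on which $\widehat\Psi$ has no zeros. Up to permutations of the coordinates, each block splits into $O(1)$ blocks supported in sets

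$$
S=\{\xi\in\Xi:\ \max_j|\xi_j|=|\xi_1|,\ \xi_1/\lambda\in I\},\qquad|\lambda|\asymp R.
$$

**Lemma 7.** *Let $c$ be a block supported in $S$. There are $\lessapprox R^{d-1}$ sets $S_l\subset S$, with each $\xi$ in $\lessapprox1$ of them, vectors $|\omega_l|\lesssim1$, and functions $g_l$ with the following properties.*

*(a) $P_c-\sum_lg_l$ is negligible in $W^{n,\infty}(B_T)$.*

*(b) If $0<h\le1$ and $1/h$ is polynomially bounded, there are sums*

$$
g_{l,h}(x)=\sum_{b\in h\mathbf Z,\ |b|\le CRT}\beta_{lb}\Psi(\lambda\omega_l\cdot x-b),\qquad|\beta_{lb}|\lesssim h\|c\|_{\ell^1(S_l)},
$$

*such that $\|g_l-g_{l,h}\|_{W^{n,\infty}(B_T)}\lesssim R^nh^{k-n}\|c\|_{\ell^1(S_l)}$.*

*(c) If $h=1/T$, then $\sum_b|\beta_{lb}|^2\lesssim R\|c\|^2_{\ell^2(S_l)}$.*

*Proof.* Take $\Phi\in\mathscr S(\mathbf R^{d-1})$ with $\widehat\Phi=1$ on the unit ball and $\widehat\Phi=0$ outside the ball of radius 2. Poisson summation gives

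$$
\sum_{l\in\mathbf Z^{d-1}}\Phi(z-l)e^{il\cdot v}=e^{iz\cdot v},\qquad|v|\le1.
$$

Let $H=T\max_S|\xi_1|$, $\omega_l=(1,l/H)$ and $S_l=\{\xi\in S:|H\xi'/\xi_1-l|\le T\}$. Nonempty sets $S_l$ have $|l|\lesssim RT$, and each $\xi$ lies in $O(T^{d-1})$ of them. Put

$$
c_l(\xi)=c(\xi)\Phi(H\xi'/\xi_1-l),\qquad g_l(x)=\sum_{\xi\in S_l}c_l(\xi)e^{i\xi_1\omega_l\cdot x}.
$$

The identity above, with $z=H\xi'/\xi_1$ and $v=\xi_1x'/H$, and the decay of $\Phi$ prove (a). If $d=1$, there is one index $l$ and $g_l=P_c$.

For (b), we use $\int\Psi(v-b)e^{i\vartheta b}db=\widehat\Psi(\vartheta)e^{i\vartheta v}$ and set

$$
\beta_{lb}=h\sum_{\xi\in S_l}\frac{c_l(\xi)}{\widehat\Psi(\xi_1/\lambda)}\,e^{ib\xi_1/\lambda}.
$$

The Euler–Maclaurin formula gives $|h\sum_{b\in h\mathbf Z}G(b)-\int G|\lesssim h^{k-n}\|G^{(k-n)}\|_{L^1}$. Apply it to $G(b)=\Psi^{(j)}(v-b)e^{i\vartheta b}$ with $j\le n$, $\vartheta\in I$ and $v=\lambda\omega_l\cdot x$. On $B_T$ we have $|v|\le CRT/2$ if $C$ is large, so the terms with $|b|>CRT$ are negligible. This proves (b).

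For (c), recall the large sieve inequality [13]: if the numbers $\theta$ are $\delta$-separated modulo $2\pi$, then

$$
\sum_{|j|\le L}\Big|\sum_\theta z_\theta e^{ij\theta}\Big|^2\lesssim(L+\delta^{-1})\sum_\theta|z_\theta|^2.
$$

On $S_l$ we have $|\xi'-l\xi_1/H|\le1$, so each value of $\xi_1$ occurs $O(1)$ times. Apply the inequality with $\theta=h\xi_1/\lambda$, $L\lesssim RT^2$ and $\delta\gtrsim(RT)^{-1}$. ∎

**Proposition 8.** *Assume Condition (B). Let $0<u\le2$ and $\nu>0$, with $\nu>\frac12+\frac d{u'}$ if $u>1$. Then $(u,\nu,\gamma)$ is stably admissible whenever*

$$
0<\gamma<\min\Big\{\nu,\ \frac{\nu+(d-1)a_u}d\Big\}.
$$

*Proof. Step 1: A smooth profile.* Let $\mathcal Dg(v)=g(2v)$ and

$$
\Psi=\prod_{j=0}^k(\mathcal D-2^j)\,\psi(b_0+\cdot).
$$

All one-sided derivatives of $\Psi$ of order at most $k$ vanish at 0, so $\Psi\in C^k$. Each factor is injective on $L^1$, because $\|\mathcal Dg\|_{L^1}=\frac12\|g\|_{L^1}$. Hence $\Psi\ne0$. Each function $\Psi(\eta\cdot x-b)\phi(x)$ is a combination of $k+2$ atoms.

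Apply Lemma 7 with $h=1/T$, and with $k$ so large that the errors in (b) are negligible. Each direction $l$ then costs $\lessapprox R$ atoms. Put $\tau_l=\|c\|_{\ell^2(S_l)}$. Since $u\le2$, we have $\|\tau\|_{\ell^u}\lessapprox R^{-n-\nu}$.

*Step 2: Sampling.* Let $\mathcal L$ be a set of directions with $\tau_l>0$. Put $\Theta=\sum_{l\in\mathcal L}\tau_l$ and $E=\Theta\sqrt{R/N}$. We claim that $O(N)$ reweighted terms approximate $\sum_{l\in\mathcal L}g_{l,h}$ in $W^{n,\infty}(B_T)$ with error

$$
\lesssim TR^nE=TR^n\Theta\sqrt{R/N}.\tag{4.1}
$$

Set $e_l=E\tau_l/\Theta$, so that $\sum e_l=E$. Discard all terms with $|\beta_{lb}|\le e_l$. Since $\sum_{b\in h\mathbf Z}|\Psi^{(j)}(v-b)|\lesssim T$, this causes an error $O(TR^nE)$.

Keep each remaining term independently with probability $\pi_{lb}=\min\{1,|\beta_{lb}|^2/(Ee_l)\}$, and divide it by $\pi_{lb}$. By Lemma 7(c), the expected number of kept terms is at most a constant times

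$$
\sum_l\frac{R\tau_l^2}{Ee_l}=\frac{R\Theta^2}{E^2}=N.
$$

If $\pi_{lb}<1$, then $|\beta_{lb}|/\pi_{lb}\le E$ and $|\beta_{lb}|^2/\pi_{lb}=Ee_l$.

Fix $x$ and $|\alpha|\le n$. Then $R^{-n}\partial^\alpha$ of the sampling error at $x$ is a sum of independent centered variables of size $O(E)$ and total variance $O(TE^2)$. By Bernstein's inequality, it exceeds $TE$ with probability $O(e^{-cT})$. Its Lipschitz constant in $x$ is $E$ times a polynomially bounded factor. A union bound over a net of polynomial size, and Markov's inequality for the number of terms, prove the claim.

*Step 3: Choice of directions.* If $R\le N^{1/d}$, keep all terms. Now let $R>N^{1/d}$.

If $u>1$, sample all directions. Hölder's inequality gives $\Theta\lessapprox R^{(d-1)/u'-n-\nu}$, so (4.1) is

$$
\lessapprox R^{\frac12+\frac{d-1}{u'}-\nu}N^{-1/2}\le N^{-(\nu+(d-1)a_u)/d}.
$$

If $u\le1$ and $R\le N$, keep the $\lfloor N/R\rfloor$ directions with largest $\tau_l$ and sample the rest. By (2.2) and (4.1), the error is $\lessapprox R^{-\nu}(N/R)^{-a_u}$. This is largest at $R=N^{1/d}$ or at $R=N$, and these endpoints give the two stated exponents.

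If $u\le1$ and $R>N$, discard the block. The error is $O(N^{-\nu})$.

In every case the coefficients are $\lessapprox1$, and (3.2) converts the estimates to $\|\cdot\|_*$. ∎

*Proof of the upper bounds in Theorem 5.* On $\Omega$, combine Propositions 8 and 4(i) with $u=q$ and $\nu\uparrow s$.

On $\mathbf R^d$, let $\gamma=\min_{1\le j\le4}\gamma_j$ and $\theta=(\gamma-\gamma_0)_+$. Define $\frac1u=\frac1q+\theta$ and $\bar\nu=s-d\theta$. Since $\gamma_0\ge a_q$, we have

$$
(d+1)\gamma\le\gamma_0+d\gamma_3\le s+d\gamma_0.
$$

Use these inequalities if $\theta>0$, and $\gamma\le\min\{\gamma_2,\gamma_3\}$ if $\theta=0$. In both cases,

$$
\bar\nu\ge\gamma,\qquad\frac{\bar\nu+(d-1)a_u}d=\gamma_3-\frac\theta d\ge\gamma.
$$

Also,

$$
\frac{s_1}d+\frac1{\max\{p,u\}}-\frac1r=\min\{\gamma_1,\gamma_0+\theta\}\ge\gamma.
$$

If $u>1$, then $q>1$ and $\bar\nu>\frac12+\frac d{u'}$. Propositions 8 and 4(ii), with $\nu\uparrow\bar\nu$, therefore give every exponent below $\gamma$. ∎

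### 4.2 Lower Bounds

We construct a test function that correlates with the target but is almost orthogonal to every atom of a given network. A related localization in direction and bias is used in [18] for plain $\mathrm{ReLU}^k$ networks with bounded output weights.

*Proof of the lower bounds in Theorem 5. Step 1: The targets.* Fix a real $\chi\in C_c^\infty(\Omega)\setminus\{0\}$. Let $J,M,K$ be polynomially bounded positive integers with

$$
JMK\ge N,\qquad M\le K^{d-1},
$$

and put $R=T^3K$. Choose $J$ positions $z\in T^3\mathbf Z^d$, including 0, with $|z|\lesssim T^3J^{1/d}$. At each position choose $M$ frequencies $\xi\in T^3\{K,\dots,2K-1\}^d$ with a common first coordinate. Summing over these $JM$ pairs, set

$$
F(x)=\sum_{(z,\xi)}\chi(x-z)e^{i\xi\cdot(x-z)}.
$$

Let $g\in\Sigma_N$ have polynomially bounded coefficients. We show that

$$
\|F-g\|_{W^{n,r}(\mathbf R^d)}\gtrsim R^nJ^{1/r}M^{1/2},\tag{4.2}
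$$

and that the same holds on $\Omega$ if $J=1$.

*Step 2: Test functions.* Call an atom $(\eta,b,y)$ of $g$ *attached* to $(z,\xi)$ if $|y-z|\le T$ and $\operatorname{dist}(\xi,\mathbf R\eta)\le T$. In that case the lines $\mathbf R\eta$ and $\mathbf R\xi$ make an angle $O(T/R)$. Two frequencies at the same position span lines at an angle $\gtrsim T^3/R$. So each atom is attached to at most one pair. Hence at least half of the pairs have at most $2K$ attached atoms. Call these pairs *good*.

Fix a good pair, translate so that $z=0$, and put $\omega=\xi/|\xi|$. For each attached atom consider the slab

$$
\{x\in\operatorname{supp}\chi:\ |\eta\cdot x+b-b_0|\le|\eta|T/R\}.
$$

On this slab, $\omega\cdot x$ lies in an interval of length $O(T/R)$. By mollification we find a smooth $\rho:\mathbf R\to[0,1]$ that vanishes near all these intervals and satisfies $|\rho^{(j)}|\lesssim_j(R/T)^j$. It equals 1 outside a set of measure $O(KT/R)=O(T^{-2})$. Put

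$$
\zeta(x)=\chi(x)\rho(\omega\cdot x)e^{i\xi\cdot x}.
$$

*Step 3: Almost orthogonality.* We claim that every atom of $g$ has a negligible pairing with $\zeta$. There are three cases.

- If $|y|>T$, this follows from the decay of $\phi$.
- Suppose the atom is attached. Condition (B) gives $|\psi^{(j)}(v)|\lesssim_j|v-b_0|^{-j}$. Off its slab, the derivatives of order $j$ of the atom are therefore $O((R/T)^j)$. Integrating by parts $j$ times in the direction $\omega$ gives $O(T^{-j})$.
- Suppose $\kappa=\operatorname{dist}(\xi,\mathbf R\eta)>T$. Choose a unit vector $e\perp\eta$ with $e\cdot\xi=\kappa$. The factor $\psi(\eta\cdot x+b)$ is bounded and constant along $e$. Since $|e\cdot\omega|\le\kappa/R$, the $j$-th derivative of $\chi(x)\rho(\omega\cdot x)\phi(x-y)$ along $e$ is $O((\kappa/T)^j)$. Integrating by parts along $e$ gives $O(T^{-j})$.

The same argument applies to $\partial_1^n\zeta$. This is a sum of $O(1)$ terms of the same form with coefficients $O(R^n)$, in which $\chi$ is replaced by a derivative and $\rho$ by $(T/R)^j\rho^{(j)}$.

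The third case uses only that the ridge factor is bounded. So it also applies to the terms of $F$, and to the test functions, that belong to other frequencies at the same position. Different positions have disjoint supports.

*Step 4: Duality.* Let $Z$ be the sum of the test functions of all good pairs. For each of them,

$$
\big(\partial_1^n(\chi e^{i\xi\cdot x}),\zeta\big)=(i\xi_1)^n\big(\|\chi\|_{L^2}^2+o(1)\big).
$$

Step 3 now gives $|(\partial_1^n(F-g),Z)|\gtrsim R^nJM$ and $\|Z\|_{L^2}\lesssim(JM)^{1/2}$. The support of $Z$ has measure $O(J)$, so $\|Z\|_{L^{r'}}\lesssim J^{1-1/r}M^{1/2}$. Hölder's inequality proves (4.2). If $J=1$, then $Z$ is supported in $\Omega$.

*Step 5: Four configurations.* We use the following parameters.

| $J$ | $M$ | $K$ | Exponent |
|---|---|---|---|
| $N$ | $1$ | $1$ | $\gamma_1$ |
| $1$ | $1$ | $N$ | $\gamma_2$ |
| $1$ | $K^{d-1}$ | $\lceil N^{1/d}\rceil$ | $\gamma_3$ |
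| $K$ | $K^{d-1}$ | $\lceil N^{1/(d+1)}\rceil$ | $\gamma_4$ |

In the first row all positions carry the same frequency. Proposition 1(i) gives $\|F\|_{M^{p,q}_m}\lessapprox N^{s_1/d+1/p}$, and (4.2) yields $N^{-\gamma_1}\lessapprox E_N^A(\mathbf R^d)$.

In the last row, give the $K$ positions different values of $\xi_1$. In each of the last three rows, all $JM$ frequencies are then distinct. Thus $\|F\|_{M^{p,q}_m}\lessapprox J^{s_1/d}K^{s_2}(JM)^{1/q}$, and (4.2) yields

$$
K^{-s}J^{-\gamma_0}M^{-a_q}\lessapprox E_N^A(\mathbf R^d).
$$

This gives the listed exponents. The second and third rows also apply to $\Omega$. Letting $\varepsilon\to0$ completes the proof. ∎

### 4.3 Activations of Finite Smoothness

**Corollary 9.** *Let $\sigma\in W^{k,\infty}(\mathbf R)$ with $k>n$, and assume (1.2). Then $E_N^2(\Omega)\lesssim N^{-\gamma}$ for every $\gamma<\frac12+\frac1{2d}$. If also $p\ge1$ and $\gamma<\gamma_1$, the same bound holds on $\mathbf R^d$.*

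*Proof.* Let $u=\min\{q,1\}$ and $0<\nu<1$. Apply Lemma 7 with $\Psi=\psi$, for dyadic $h$ from 1 down to a large negative power of $N$. Set $g_{l,2}=0$. Up to a negligible error, $P_c$ is the sum of the differences $g_{l,h}-g_{l,2h}$ over $l$ and over $O(\log N)$ levels $h$.

Each difference costs $\lessapprox R/h$ atoms. Its $W^{n,\infty}(B_T)$ norm is at most $\tau_l=CR^nh\|c\|_{\ell^1(S_l)}$, and $\sum_l\tau_l\lessapprox R^{-\nu}h$.

If $R^d/h\le N$, keep the whole level. If $R/h>N$, discard it, with error $\lessapprox N^{-\nu}$. Otherwise apply Lemma 2 with exponent 1 and $M=Nh/R$. The error is $\lessapprox R^{-\nu}h(Nh/R)^{-1/2}$.

In logarithmic coordinates, the last range lies in the triangle with vertices $(R,1/h)=(1,N)$, $(N,1)$ and $(N^{1/d},1)$. These give the exponents $1$, $\nu$ and $(\nu+\frac{d-1}2)/d$. All coefficients are $\lessapprox1$. Let $\nu\uparrow1$ and apply Proposition 4. ∎

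## 5 Convergence Rates for the ReLU–Gaussian Dictionary

**Condition (C):** $\varphi(v)=e^{-v^2/2}$ and $\phi(x)=e^{-|x|^2/2}$. For some $k\ge\max\{n,1\}$, $\sigma$ is a real $C^{k-1}$ piecewise polynomial with finitely many pieces, equal to $(v-b_0)_+^k$ near some point $b_0$.

For $k=1$ this includes the ReLU, ramp and tooth activations of [1, Section 5]. For general $k$ it includes $\mathrm{ReLU}^k$ and suitably normalized B-splines.

**Theorem 10 (Unrestricted Weights).** *Assume Condition (C), $d\ge2$ and $\gamma_1>0$. Let $u=\min\{1,p,q\}$ and suppose that $\nu=s-d(\frac1u-\frac1q)>0$. Put*

$$
\gamma^*=\frac sd+\frac1q-\frac12,\qquad
\gamma_*=\min\Big\{\nu,\ \frac{2\nu+(d-1)a_u}{d+1},\ \gamma^*\Big\}.
$$

*Then, for every $\varepsilon>0$ and all $N\ge2$,*

$$
(N\log N)^{-\min\{\gamma_1,\gamma^*\}}\lesssim E_N(\mathbf R^d)\lesssim N^{-\min\{\gamma_1,\gamma_*\}+\varepsilon}.
$$

*The same bounds hold on $\Omega$ with $\gamma_1$ omitted. If $\nu\ge\frac{2d}{d-1}a_u$, then $\gamma_*=\gamma^*$ and the exponent is exact.*

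**Remark 11.** Let $p,q\ge1$ and $\nu=s-d/q'\ge1$, as is the case under (1.2). Then

$$
\gamma^*=\frac12+\frac\nu d,\qquad\gamma_*=\frac12+\min\Big\{\frac\nu d,\frac{2\nu-1}{d+1}\Big\}.
$$

These agree for $\nu\ge\frac d{d-1}$. For $1\le\nu<\frac d{d-1}$, we leave open a gap of at most $\frac1{d(d+1)}$.

The size of the weights matters already for $p=q=1$, $r=2$, $s=1$, $s_1\ge1$. With ReLU, polynomially bounded weights give exactly $\frac12+\frac1{2d}$ on $\mathbf R^d$. Unrestricted weights give at least $\frac12+\frac1{d+1}$.

### 5.1 Upper Bound

We place the centers $y$ on a real rational curve whose complexification passes very close to the points $i\xi$, for the required frequencies $\xi$. Replacing derivatives in a parameter by finite differences of neurons is a classical device; see [12].

**Lemma 12.** *Assume Condition (C), and let $M,R,K\ge1$ be polynomially bounded. Let $\xi_1,\dots,\xi_M\in\mathbf R^d$ satisfy $|\xi_j|\le R$ and lie within distance $K$ of a line through the origin. There is a linear space $V$, contained in the $\|\cdot\|_*$-closure of $\Sigma_{L'}$ with*

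$$
L'\lessapprox R+MK^2,
$$

*such that each $\phi(x)e^{i\xi_j\cdot x}$ has negligible $\|\cdot\|_*$-distance from $V$.*

*Proof.* After a rotation, $\xi_j=(\lambda_j,\kappa_j)$ with $\lambda_j\in\mathbf R$ and $|\kappa_j|\le K$.

*Step 1: Truncated exponentials.* As $\delta\downarrow0$, we have $\delta^{-k}\psi(b_0+\delta v)\to\varphi(b_0-t)v_+^k$ in $W^{k,\infty}_{\rm loc}$. By Taylor's formula, the derivatives of order $j\le k$ are bounded by $C|v|^{k-j}$, uniformly in $\delta$. Also, $\phi(x-y)$ is a multiple of $e^{y\cdot x}\phi(x)$. Hence $(x_1+b)_+^ke^{y\cdot x}\phi(x)$ lies in the closure of $\Sigma_1$.

The spline $\rho_0(v)=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj(v-j)_+^k$ equals 0 for $v\le0$ and 1 for $v\ge k$. Thus $\rho(v)=\rho_0(v+T+k)-\rho_0(v-T)$ equals 1 on $[-T,T]$ and is supported in $[-2T,2T]$. We conclude that

$$
\rho(x_1)e^{y\cdot x}\phi(x)\in\overline{\Sigma_{2k+2}}\qquad\text{for all }y\in\mathbf R^d.\tag{5.1}
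$$

*Step 2: The curve.* Let $\mu$ be a large negative power of $N$. Move each $\lambda_j$ by $O(M\mu)$ so that the $2M+1$ numbers $0,\pm\lambda_j$ are $\mu$-separated. This changes the targets negligibly and keeps $|\lambda_j|\le2R$. Put $p_j=i\lambda_j$, $p_{-j}=-p_j$ and $\kappa_{-j}=-\kappa_j$. Below, $j$ and $l$ range over $\pm1,\dots,\pm M$. Define

$$
\ell=\lceil16K^2\rceil+T,\qquad L=\lceil T(12R+M\ell)\rceil,\qquad W(z)=z^{-L}\prod_j(z-p_j)^\ell.
$$

Let $\delta$ be a negative power of $N$ so small that $LMK\delta/\mu$ is negligible. Put

$$
W_j=|p_j|^{-L}\prod_{l\ne j}|p_j-p_l|^\ell,\qquad\Lambda=\delta^\ell\min_jW_j,\qquad\delta_j=(\Lambda/W_j)^{1/\ell}.
$$

Then $0<\delta_j=\delta_{-j}\le\delta$, and

$$
\Lambda\ge\delta^\ell(2R)^{-L}\mu^{2M\ell}.\tag{5.2}
$$

For $|z-p_j|\le\delta$, the function $W(z)/(z-p_j)^\ell$ is a product of at most $2L$ linear factors or their inverses. Each differs from its value at $p_j$ by a relative error $O(\delta/\mu)$. Therefore

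$$
\frac\Lambda2\Big(\frac{|z-p_j|}{\delta_j}\Big)^\ell\le|W(z)|\le2\Lambda\Big(\frac{|z-p_j|}{\delta_j}\Big)^\ell,\qquad|z-p_j|\le\delta.\tag{5.3}
$$

Now set

$$
h(z)=\sum_j\frac{i\delta_j\kappa_j}{z-p_j}\in\mathbf C^{d-1},\qquad
\mathcal E(z)(x)=\rho(x_1)\,\phi(x)\,e^{zx_1+h(z)\cdot x'}.
$$

The map $\mathcal E$ is holomorphic off the points $p_j$, with values in the Banach space defined by $\|\cdot\|_*$. Since $|h||x|\le|h|^2+|x|^2/4$, we have

$$
\|\mathcal E(z)\|_*\lesssim(1+|z|+|h(z)|)^n\exp\big(2T|\operatorname{Re}z|+|h(z)|^2\big).\tag{5.4}
$$

For real $z$, the terms $j$ and $-j$ of $h(z)$ are conjugate. So $h(z)$ is real, and (5.1) applies to $\mathcal E(z)$. Let

$$
V=\operatorname{span}\{\mathcal E(0),\mathcal E'(0),\dots,\mathcal E^{(L-1)}(0)\}.
$$

All these derivatives are limits of finite differences on a common set of $L$ real nodes. Hence $V\subset\overline{\Sigma_{(2k+2)L}}$, and $L\lessapprox R+MK^2$.

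At $z_j=p_j+\delta_j$ we have $h(z_j)=i\kappa_j+O(MK\delta/\mu)$. Since $\rho=1$ on $[-T,T]$, the function $\mathcal E(z_j)$ differs negligibly from $\phi e^{i\xi_j\cdot x}$ for $j=1,\dots,M$. It remains to approximate $\mathcal E(z_j)$ from $V$.

*Step 3: A contour integral.* Let $\Gamma$ be the circle $|z|=2eR$, and let $\Gamma_l$ be the circle $|z-p_l|=\delta_l/e$. The residue theorem gives

$$
W(z_j)\mathcal E(z_j)+\operatorname*{Res}_{z=0}\frac{W(z)\mathcal E(z)}{z-z_j}
=\frac1{2\pi i}\Big(\oint_\Gamma-\sum_l\oint_{\Gamma_l}\Big)\frac{W(z)\mathcal E(z)}{z-z_j}\,dz.
$$

The residue at 0 belongs to $V$, because the pole has order at most $L$. By (5.3), $|W(z_j)|\ge\Lambda/2$. The length of each circle is at most a constant times its distance from $z_j$. It therefore suffices to show that $\Lambda^{-1}|W(z)|\,\|\mathcal E(z)\|_*$ is negligible on every circle.

On $\Gamma_l$ we have $|W|\le2\Lambda e^{-\ell}$, $|h|\le4K$ and $|\operatorname{Re}z|\le\delta$. By (5.4),

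$$
\Lambda^{-1}|W|\,\|\mathcal E\|_*\lesssim(R+K)^ne^{16K^2-\ell}\le(R+K)^ne^{-T}.
$$

On $\Gamma$ we have $|h|\le1$. By (5.2), for large $N$,

$$
\Lambda^{-1}|W|\le e^{-L}(8R/\mu)^{2M\ell}\delta^{-\ell}\le e^{-L+CM\ell\log N}\le e^{-12TR}.
$$

Since $4e<11$, (5.4) gives $\Lambda^{-1}|W|\,\|\mathcal E\|_*\lesssim R^ne^{-TR}$. Both bounds are negligible. ∎

*Proof of the upper bounds in Theorem 10.* First let $c$ have $M\lesssim R^d$ nonzero entries, all in $\{|\xi|\le R\}$, with $\|c\|_{\ell^1}\lesssim1$. For $1\le K\le R$, this ball is covered by $O((R/K)^{d-1})$ tubes of radius $K$ around lines through the origin. Lemma 12 then approximates $\phi P_c$ with negligible error using

$$
\lessapprox R^dK^{1-d}+MK^2
$$

atoms. Choose $K=\max\{1,(R^d/M)^{1/(d+1)}\}$. Alternatively, apply Lemma 12 to each frequency separately, with $K=1$. The number of atoms needed is therefore

$$
\lessapprox\min\Big\{R^{\frac{2d}{d+1}}M^{\frac{d-1}{d+1}},\ RM\Big\}.\tag{5.5}
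$$

Now let $c$ be a block for the indices $u\le1$ and $\nu>0$. If $R\le N^{1/d}$, then (5.5) applies to the whole block and is $\lessapprox N$. If $R>N$, discard the block, with error $O(N^{-\nu})$. Otherwise put

$$
M=\begin{cases}
N^{\frac{d+1}{d-1}}R^{-\frac{2d}{d-1}},&N^{1/d}<R\le N^{2/(d+1)},\\
N/R,&N^{2/(d+1)}<R\le N.
\end{cases}
$$

Apply Lemma 2 to the terms $c(\xi)e^{i\xi\cdot x}$, with $\tau_\xi=CR^n|c(\xi)|$. This leaves at most $2M$ frequencies and does not increase $\|c\|_{\ell^1}$. By (3.2), the error is $\lessapprox R^{-\nu}M^{-a_u}$. By (5.5), the result costs $\lessapprox N$ atoms.

The error bound is continuous in $R$ and is a power of $R$ on each of the two intervals. At $R=N^{1/d}$, $N^{2/(d+1)}$ and $N$, its exponents are respectively

$$
\frac\nu d+a_u,\qquad\frac{2\nu+(d-1)a_u}{d+1},\qquad\nu.
$$

So $(u,\nu,\gamma)$ is admissible for every positive $\gamma$ below their minimum. Let $\nu$ increase to the value in the theorem, for which $\frac\nu d+a_u=\gamma^*$, and apply Proposition 4. Comparing the three exponents gives the last assertion of the theorem. ∎

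### 5.2 Lower Bound

We follow the sign-counting method of [10, 19]. As in [4], exponentials evaluated on a grid are treated as monomials. We use Warren's theorem in the following form [16, 19]: $Q$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDQ)^P$ sign vectors in $\{-1,0,1\}^Q$.

*Proof of the lower bounds in Theorem 10.* Our targets are real, so it suffices to consider real networks. Define $\partial_1^ng$ at every point by Leibniz' rule, using right derivatives of $\sigma$. Let $\lambda\in\{1,K\}$ and $x_j=j/\lambda$ for $j\in\{0,\dots,K-1\}^d$. We count the vectors $(\operatorname{sgn}\partial_1^ng(x_j))_j$ with $g\in\Sigma_N$.

By Warren's theorem, the numbers $\eta_i\cdot x_j+b_i$ can be distributed among the pieces of $\sigma$ in at most $e^{CN\log(NK)}$ ways. For a fixed distribution,

$$
\partial_1^ng(x_j)=\sum_{i=1}^NP_{ij}\,e^{Q_i(j)}.
$$

Here $P_{ij}$ is a polynomial of bounded degree in the network parameters, and $Q_i$ is a quadratic polynomial in $j$. Treat the exponentials of the coefficients of the $Q_i$ as new variables. The sum becomes a polynomial of degree $O(K^2)$ in $O(N)$ variables. A second application of Warren's theorem leaves at most $e^{CN\log(NK)}$ sign vectors in total.

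By Hoeffding's inequality, a random $\epsilon\in\{\pm1\}^{K^d}$ differs from a given sign vector in fewer than $K^d/4$ places with probability at most $e^{-K^d/8}$. Take $K=\lceil(C'N\log N)^{1/d}\rceil$ with $C'$ large. Then some $\epsilon$ differs from every realized sign vector in at least $K^d/4$ places.

Fix a real $\chi\in C_c^\infty((0,1)^d)\setminus\{0\}$ and put $F(x)=\sum_j\epsilon_j\chi(\lambda x-j)$. The set $\Sigma_N$ is invariant under translations and under change of sign. Hence, for all real $g\in\Sigma_N$ and $w\in[0,1]^d$,

$$
\sum_j\big|\partial_1^n(F-g)((j+w)/\lambda)\big|\ge\tfrac14K^d\lambda^n|\partial_1^n\chi(w)|.
$$

Integrating in $w$ and applying Hölder's inequality, we obtain

$$
\|\partial_1^n(F-g)\|_{L^r([0,K/\lambda]^d)}\gtrsim\lambda^n(K/\lambda)^{d/r}.\tag{5.6}
$$

If $\lambda=1$, Proposition 1(i) gives $\|F\|_{M^{p,q}_m}\lesssim K^{s_1+d/p}$. With (5.6), this yields $E_N(\mathbf R^d)\gtrsim K^{-d\gamma_1}$.

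If $\lambda=K$, then $F$ is supported in the unit cube. Write it as a fixed smooth cutoff times the Fourier series of its 2-periodic extension. The coefficients satisfy $\|\langle\xi\rangle^ic\|_{\ell^2}\lesssim_iK^i$ for all integers $i\ge0$. Hölder's inequality on dyadic shells and Proposition 1(i) give $\|F\|_{M^{p,q}_m}\lesssim K^{s_2+da_q}$. With (5.6), this yields $E_N(\mathbf R^d)\gtrsim K^{-d\gamma^*}$.

The second construction works in any fixed cube, and so also in $\Omega$. Since $K^d\asymp N\log N$, the proof is complete. ∎
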